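# Maximum Likelihood for a Determinantal Point Process from a Fixed Number of Samples: Closed Form and Uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

When a determinantal point process (DPP) is fitted to a single observed set, the optimal likelihood is explicit and is approached by diagonal kernels. We ask what happens when the number of samples is any fixed constant while the number $N$ of items grows.

For up to three distinct observed sets, we give the optimum in closed form and show that diagonal blocks of size three suffice. For every fixed number of samples, blocks of bounded size come within $\delta N$ of the optimal log-likelihood. However, there is an absolute constant $n_0$ such that, with $n_0$ samples, the required block size has no computable bound in terms of $\delta$, and the limiting optimal log-likelihood per item is uncomputable. With the same number of samples, no polynomial-time algorithm achieves an error $N^{1-\gamma}$, for any $\gamma>0$, unless $\mathsf{EXP}=\mathsf{NEXP}$. These negative results persist under a $\log\det$ penalty of any fixed rational strength.

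## 1 Introduction

DPPs are models for random subsets whose elements repel one another (Kulesza & Taskar, 2012). Their kernel matrix is commonly estimated by maximum likelihood (ML). Anonymous (n.d.) studies this criterion for a finite set of samples and shows that its infimum need not be attained. That work restores a minimizer by penalization, and it solves the unpenalized problem explicitly when there is one sample.

This paper asks how far the one-sample solution extends. There is a good reason to expect that few samples make the problem easy. With $n$ samples, an item is described entirely by the list of samples that contain it. The data thus reduce to $2^n$ counts, however large the ground set is. One might hope that an optimal kernel is assembled from finitely many kinds of small blocks, and that the optimal value is a simple function of the counts.

We prove that this is so for three samples. We then prove that it fails for some larger constant number of samples: even the leading term of the optimal value is an uncomputable function of the counts. The reason is that items with identical observations are represented in the kernel by a subspace, and the likelihood can impose algebraic relations on the projections onto these subspaces. A fixed set of such relations can simulate a Turing machine whose input is encoded by the dimensions of the subspaces.

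### 1.1 Related works

The closest work is Grigorescu et al. (2022), which proves that the optimal DPP log-likelihood is NP-hard to approximate within a factor $1-O(1/\log^9N)$. Its instances consist of $N/2$ samples of cardinality three, so it leaves open the case of boundedly many samples. We use two of its ideas. First, the diagonal of an optimal marginal kernel is given by the empirical frequencies, as Brunel et al. (2017) observed for interior optima. Second, Hadamard's inequality then favors orthogonal vectors within each sample. Friedman et al. (2023) study the critical points of the likelihood algebraically. To our knowledge, neither the three-set formula nor any hardness result for a bounded number of samples was known.

Our negative results use operator solutions of Boolean constraint systems (Cleve & Mittal, 2014). The uncomputability statements rely on the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji et al. (2020). That theorem has been transferred to constraint satisfaction and independent set problems (Culf & Mastel, 2024; Mančinska et al., 2025), on instances of unbounded size. Fu et al. (2021) prove that exact membership in a quantum correlation set of fixed size is undecidable. We need a fixed size together with a quantitative gap, and we obtain both from a tiling construction. Encoding an instance in the size of a region, with fixed tiling rules, follows Gottesman & Irani (2009).

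### 1.2 Organization of the paper

Section 2 defines the problem. Section 3 states the results, Section 4 gives the reduction, and Section 5 concludes. The remaining proofs are in the appendices.

**Notation:**

- The ground set is $\mathcal X=\{1,\dots,N\}$, and $M_X$ is the principal submatrix of $M$ indexed by $X$.
- For a vector $m$, $|m|$ is its $\ell_1$ norm. For a real number $x$, $x_+=\max(x,0)$.
- For an $r\times r$ matrix, $\tau(M)=\operatorname{tr}(M)/r$ and $\|M\|_2=\|M\|_{\rm F}/\sqrt r$. All projections are orthogonal.

## 2 Problem statement

### 2.1 Determinantal point processes

A real symmetric matrix $0\preceq K\preceq I$, called a marginal kernel, defines a DPP $\mathbf X$ by $\mathbb P(\mathbf X\supseteq X)=\det K_X$. Its law is
$$p_K(X)=|\det(K-I_{X^c})|,$$
where $I_{X^c}$ is the diagonal projection onto the coordinates outside $X$. If $0\prec K\prec I$, then $p_K(X)=\det L_X/\det(L+I)$ with $L=K(I-K)^{-1}$. The restriction of $\mathbf X$ to a set $S$ has marginal kernel $K_S$, and its complement has marginal kernel $I-K$.

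### 2.2 ML criterion for a fixed number of samples

Fix a rational $\mu\ge0$. For samples $X_1,\dots,X_n$, the criterion with $\log\det$ penalty is
$$f_\mu(L)=(1+\mu)\log\det(L+I)-\frac1n\sum_{k=1}^n\log\det L_{X_k}
=-\mu\log p_K(\emptyset)-\frac1n\sum_{k=1}^n\log p_K(X_k).\tag{1}$$
The case $\mu=0$ is ordinary ML. The infimum over $L\succ0$ equals the minimum of the last expression over $0\preceq K\preceq I$.

The *profile* $m$ of the data records, for each $T\subseteq\{1,\dots,n\}$, the number of items that belong exactly to the samples indexed by $T$. Thus $|m|=N$. The infimum of (1) depends only on the profile and is denoted by $F(m)$.

Direct sums of kernels show that $F$ is subadditive. Deleting an item cannot increase $F$. Adding an item increases it by at most $\kappa=1+\mu$, since that item can be made independent with probability $1/2$. Consequently
$$\bar F(m)=\lim_{d\to\infty}\frac{F(dm)}d=\inf_{d\geq1}\frac{F(dm)}d$$
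exists and extends to a homogeneous $\kappa$-Lipschitz function of nonnegative real vectors.

Let $F_B(m)$ be the infimum of (1) over kernels that, after reordering the items, are block diagonal with blocks of size at most $B$. Let $B(n,\delta)$ be the least $B$ such that $F_B(m)\le F(m)+\delta|m|$ for all profiles of $n$ samples.

## 3 Properties of the optimum

### 3.1 Approximation by bounded blocks

The first result is a compactness statement, proved in Appendix A.

**Proposition 1** *For fixed $n$, we have $F(m)=\bar F(m)+o(N)$ uniformly in $m$. For fixed $n$ and $\delta>0$, the number $B(n,\delta)$ is finite, and there exists a polynomial-time algorithm returning $L$ with $f_\mu(L)\le F(m)+\delta N$.*

This algorithm contains a finite table of blocks that depends on $n$ and $\delta$. The proof does not say how to find the table.

### 3.2 Explicit minimization for three observed sets

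Suppose that the samples take the values $X_1,X_2,X_3$ with frequencies $w_1,w_2,w_3>0$. These sets need not be distinct. Let $a_k$ count the items that belong only to $X_k$, and let $b_k$ count those missing only from $X_k$. Put
$$H=-\sum_kw_k\log w_k,\qquad H_k=-w_k\log w_k-(1-w_k)\log(1-w_k).$$

**Theorem 1** *Let $\mu=0$, and label the sets so that $|X_1|\ge|X_2|\ge|X_3|$. Then*
$$F=a_1H_1+b_3H_3+\min(a_2,b_2)H_2+(a_2-b_2)_+(H-H_1)+(b_2-a_2)_+(H-H_3).\tag{2}$$
*This value is attained by a marginal kernel with blocks of size at most three. For each block $K'$, either $K'$ or $I-K'$ has rank at most one.*

The proof in Appendix B constructs the kernel. Such blocks no longer suffice for four sets. For the samples $\emptyset,\{1,2\},\{1,3\},\{2,3\}$, only diagonal kernels of this form have positive likelihood, and their likelihood is at most $16/16^4$. The kernel $K=\frac34(I-\frac13\mathbf 1\mathbf 1^\top)$ achieves $27/16^4$.

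### 3.3 Uncomputability for a constant number of samples

**Theorem 2** *There is an absolute constant $n_0$ such that the following statements hold for every rational $\mu\ge0$, on data sets of $n_0$ samples.*

*(i) No algorithm, given a profile $m$ and a rational $\delta>0$, computes $\bar F(m)$ within $\delta$.*

*(ii) The function $k\mapsto B(n_0,1/k)$ is not bounded above by any computable function.*

*(iii) If, for some $\gamma>0$, $F(m)$ can be computed within $N^{1-\gamma}$ in time polynomial in $N$, then $\mathsf{EXP}=\mathsf{NEXP}$.*

Part (ii) shows that the tables in Proposition 1 cannot be generated from $\delta$ by any algorithm. Part (iii) shows that the error $\delta N$ cannot be improved by a power of $N$, unless $\mathsf{EXP}=\mathsf{NEXP}$. For $\mu>0$, the criterion (1) is coercive, so these difficulties are distinct from the nonexistence of a minimizer.

NP-hardness should not be expected in (iii). For fixed $n$ there are only polynomially many profiles of size $N$, so the approximation problem has polynomial-size circuits.

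## 4 Reduction from operator constraints

### 4.1 Encoding a constraint system by samples

A *constraint system* $\mathcal S$ consists of finitely many Boolean variables and finitely many nonempty sets of variables, called *contexts*. Each context has a list of allowed assignments. A *type* is a pair $(C,s)$ formed by a context and one of its allowed assignments.

An *$\epsilon$-solution* of dimension $r$ assigns a projection $P_{C,s}$ on $\mathbb R^r$ to each type, so that
$$\sum_sP_{C,s}=I,\qquad \|P^x_C-P^x_{C'}\|_2\le\epsilon\quad(x\in C\cap C'),\qquad\text{where }P_C^x=\sum_{s:\,s_x=1}P_{C,s}.$$
It is *exact* if $\epsilon=0$. Its *rank vector* is $(\operatorname{rank}P_{C,s})_{C,s}$.

Given nonnegative integers $m=(m_{C,s})$, create $m_{C,s}$ items of each type. For every ordered pair of contexts $C,C'$, possibly equal, and every $x\in C\cap C'$, create the sample
$$X_{C,C',x}=\{\text{items of a type }(C,s)\text{ with }s_x=1\}\cup\{\text{items of a type }(C',s)\text{ with }s_x=0\}.$$
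The number $n$ of samples depends only on $\mathcal S$. The profile is a linear function of $m$, and we also denote it by $m$.

Call $m$ *$r$-balanced* if every sample has cardinality $r$. This is a linear condition, and it implies $N\le nr$. Let $q_i$ be the fraction of samples containing item $i$, and define
$$h(m)=\sum_iq_i\log\frac1{q_i}+r\big[(1+\mu)\log(1+\mu)-\mu\log\mu\big].$$
Since $q_i$ depends only on the type of $i$, and $r=\sum_iq_i$, the function $h$ is linear.

**Proposition 2** *Let $m$ be $r$-balanced, with $r\ge1$. Then $F(m)\ge h(m)$, with equality if $m$ is the rank vector of an exact solution. Conversely, if $F(m)\le h(m)+\eta r$ with $0<\eta\le1$, then $m$ is the rank vector of a $c\eta^{1/4}$-solution. The constant $c$ depends only on $\mathcal S$ and $\mu$.*

The proof is in Appendix C. The important point is that $c$ does not depend on the dimension.

### 4.2 Encoding a computation by ranks

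By a *machine* we mean a possibly nondeterministic one-tape Turing machine with the following conventions. Its input $u\ge2$ is given on a read-only track, where the cells $0,u,2u,\dots$ are marked. It can move three pebbles on the tape. Whenever it is in a special output state, different from the initial state, it *prints* the triple of pebble positions. After accepting, it stays idle.

A list of triples is *$\theta$-solvable in dimension $d$* if there are projections $Q_i$ on $\mathbb R^d$ such that
$$\|Q_{i_1}+Q_{i_2}+Q_{i_3}-I\|_2\le\theta$$
for each triple $(i_1,i_2,i_3)$ in the list.

**Proposition 3** *For every machine there are a constraint system $\mathcal S$ and a constant $c$ with the following property. For each $u\ge2$ and each positive multiple $t$ of $u$, five explicit rational equations define a polytope $\mathcal P_{t,u}$ of nonnegative $1$-balanced vectors such that:*

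*(a) If a run on input $u$ accepts in fewer than $t$ steps and prints a list that is $0$-solvable in dimension $d$, then $\mathcal S$ has an exact solution with rank vector in $r\mathcal P_{t,u}$, where $r=2t^4d$.*

*(b) Suppose that $\mathcal S$ has an $\epsilon$-solution of some dimension $r$, with rank vector in $r\mathcal P_{t,u}$, and that $\theta=ct^4\epsilon^{1/14}$ lies in $(0,1]$. Then some run on input $u$ accepts. If the machine is deterministic, the list it prints is $\theta$-solvable in some dimension.*

The proof is in Appendix D. The system $\mathcal S$ does not depend on $t$ or $u$, so the input changes only the numbers of items of each type.

### 4.3 Proof of Theorem 2

We use two fixed machines, which lead to $n_1$ and $n_2$ samples. Repeating all samples equally often does not change (1), so we take $n_0=n_1n_2$.

**The undecidability input.** We use the following form of $\mathsf{MIP}^*=\mathsf{RE}$ (Ji et al., 2020; see Mastel & Slofstra, 2024, Theorem 3.2, for the synchronous formulation). From a Turing machine $T$, one can compute a finite two-player game with these properties:

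- If $T$ halts, there are finite-dimensional projective measurements $(P^x_a)_a$, indexed by the questions $x$, such that $P_a^xP_b^y=0$ whenever $(a,b)$ is a losing pair of answers to a question pair $(x,y)$ of positive probability.
- If $T$ does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

We convert the game into a list of triples. Take an index $Q_a^x$ for each question and answer, and two indices $Q_0,Q_1$. Include $(Q_0,Q_0,Q_1)$. For every losing tuple, include $(Q_a^x,Q_b^y,S)$ with a fresh index $S$. For a question $x$ with answers $1,\dots,k$, include
$$(R_{a-1},Q^x_a,S_a)\quad\text{and}\quad(R_a,Q_0,S_a)\qquad(1\le a\le k),$$
where $R_0=Q_0$, $R_k=Q_1$, and the other $R_a,S_a$ are fresh.

If $T$ halts, this list is $0$-solvable: take $Q_a^x=P_a^x$, $Q_0=0$, $Q_1=I$, let $R_a$ be the partial sums, and regard the complex space as a real one.

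Conversely, suppose that the list is $\theta$-solvable with $\theta\le1$, and let $k$ bound the numbers of answers. Each triple $(P,Q,S)$ satisfies
$$\tau(PQ)\le\tau\big(P(P+Q+S-I)\big)\le\theta.$$
Thus $\|Q_0\|_2\le\sqrt\theta$. By telescoping, $G_x=\sum_aQ_a^x$ satisfies $\|G_x-I\|_2=O(k\sqrt\theta)$. Multiply each $Q_a^x$ on both sides by $\max(G_x,I)^{-1/2}$, and add $I-\min(G_x,I)$ to one outcome. This gives positive operators $E_a^x$ that sum to $I$ and lie within $O(k\sqrt\theta)$ of $Q_a^x$.

On a maximally entangled state, these measurements produce the answers $(a,b)$ with probability $\tau(E_a^xE_b^y)$. They therefore lose with probability $O(k^3\sqrt\theta)$. Hence we can compute $\theta\in(0,1]$ such that, if $T$ does not halt, the list is not $\theta$-solvable in any dimension.

**Part (i).** Apply Proposition 3 to a deterministic machine that decodes $u$ as a list of triples, prints it and accepts. Given $T$, compute the above list, its code $u$, and a multiple $t$ of $u$ exceeding the running time.

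If $T$ halts, Propositions 3(a) and 2 give a point of $\mathcal P_{t,u}$ where $\bar F=h$. If it does not, Propositions 2 and 3(b) show that
$$F(m)>h(m)+\eta r$$
for every $r\geq1$ and every integer $m\in r\mathcal P_{t,u}$. Here $\eta>0$ is computable from $t$ and $\theta$. In this case $\bar F-h\ge\eta$ throughout $\mathcal P_{t,u}$.

The function $\bar F-h$ has a known Lipschitz constant. An algorithm for $\bar F$, applied to a sufficiently fine rational net of the polytope, would distinguish the two cases. It would thus decide the halting problem.

**Part (ii).** Each individual value $F(v)$ is computable, since it comes from a compact semialgebraic optimization problem. Moreover,
$$\lim_{d\to\infty}\frac{F_B(dm)}d=\min\Big\{\sum_{1\le|v|\le B}x_vF(v):\ x_v\ge0,\ \sum_vx_vv=m\Big\},$$
because this linear program has a rational optimal vertex. Its value is computable. For $B\ge B(n_0,1/k)$, it lies within $|m|/k$ of $\bar F(m)$. A computable bound on $B(n_0,1/k)$ would therefore contradict (i).

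**Part (iii).** By padding, there is an $\mathsf{NEXP}$-complete language $\mathcal L$ decidable in nondeterministic time $2^{O(|x|)}$. Encode a nonempty word $x$ by the integer $u$ with binary expansion $1x$. There are a machine that prints nothing and a constant $k$ such that $x\in\mathcal L$ exactly when some run on $u$ accepts, and then some run accepts in fewer than $t=ku^k$ steps.

Fix an integer $j>224/\gamma$ and put $r=2t^{4+j}$. If $x\in\mathcal L$, some integer $m\in r\mathcal P_{t,u}$ has $F(m)=h(m)$. Otherwise, Propositions 2 and 3(b) give
$$F(m)\ge h(m)+c'rt^{-224}$$
for all such $m$, with a constant $c'>0$. Since $N\le n_0r$, this gap exceeds $3N^{1-\gamma}$ for large $t$.

There are only polynomially many such vectors in $t$, because the number of types is fixed. Running the assumed algorithm on all of them decides $\mathcal L$ in time $2^{O(|x|)}$. ∎

## 5 Conclusion

The explicit solution of the DPP likelihood problem for one sample extends to three observed sets with arbitrary frequencies. For a sufficiently large constant number of samples, its leading term admits no computable description, with or without a $\log\det$ penalty.

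The negative results concern worst-case data, and the constant $n_0$ produced by the proof is large. We have not determined the smallest number of samples for which bounded blocks cease to be exactly optimal. The $\ell_1$ and nuclear norm penalties are not covered.

## References

Anonymous. Kernel matrix estimation of a determinantal point process from a finite set of samples: Properties and algorithms. Manuscript under review, n.d.

V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.

R. Cleve and R. Mittal. Characterization of binary constraint system games. In *ICALP*, 2014.

E. Culf and K. Mastel. RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223, 2024.

H. Friedman, B. Sturmfels, and M. Zubkov. Likelihood geometry of determinantal point processes. arXiv:2307.13486, 2023.

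H. Fu, C. A. Miller, and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087, 2021.

D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. In *FOCS*, 2009.

E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. In *COLT*, 2022.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner, and T. Vidick. Entangled games are hard to approximate. *SIAM Journal on Computing*, 40(3), 2011.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3), 2012.

L. Mančinska, P. Spaas, T. Spirig, and M. Vernooij. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253, 2025.

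K. Mastel and W. Slofstra. Two prover perfect zero knowledge for MIP\*. arXiv:2404.00926, 2024.

N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Physical Review Letters*, 65(27), 1990.

W. Slofstra. The set of quantum correlations is not closed. *Forum of Mathematics, Pi*, 7, 2019.

## A Proof of Proposition 1

Fix a rational $\alpha>0$. Choose finitely many nonzero profiles $v_j$ whose normalizations are $\alpha$-dense in the simplex. After replacing them by multiples, choose rational kernels $0\prec K_j\prec I$ whose criterion values are below $\bar F(v_j)+\alpha|v_j|$.

If $N\ge\max_j|v_j|/\alpha$, there is an index $j$ such that $|m-dv_j|\le2\alpha N$ for $d=\lfloor N/|v_j|\rfloor$. Take $d$ copies of $K_j$, delete the surplus items, and add the missing ones independently with probability $1/2$. The criterion is at most
$$\bar F(dv_j)+\alpha N+2\kappa\alpha N\le\bar F(m)+5\kappa\alpha N\le F(m)+5\kappa\alpha N.$$
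The finitely many smaller profiles are handled by a table. Since $\alpha$ is arbitrary, all the assertions follow. ∎

## B Proof of Theorem 1

Complementing the samples exchanges $a_k$ with $b_k$ and reverses their order by size. It preserves both sides of (2). We may therefore assume that $d=a_2-b_2\ge0$.

**Construction.** Since $|X_k|-(a_k-b_k)$ does not depend on $k$, we have $a_1-b_1\ge d\ge a_3-b_3$. Form $d$ blocks, each containing one item counted by $a_1$, one counted by $a_2$ and, while any remain, one counted by $a_3$.

Next, for each $k$, pair the remaining items counted by $a_k$ with those counted by $b_k$, leaving unmatched items as singletons. For $k=1,2,3$, this gives respectively $a_1-d$, $b_2$ and $b_3$ blocks. Items in all samples or in none form singleton blocks of cost zero.

Each sample meets each block in at most one item. The empirical law on a block is therefore the DPP with kernel $(\sqrt{q_iq_j})_{i,j}$, where $q_i$ is the frequency of item $i$. The cost of the block is the entropy of this law. The total is
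$$dH+(a_1-d)H_1+b_2H_2+b_3H_3,$$
which equals (2).

**Lower bound.** It suffices to bound $\prod_kp(X_k)^{w_k}$ from above for a DPP with $L\succ0$. Let $S=X_1\setminus X_3$, and let $\mathcal A,\mathcal B$ be the sets counted by $a_2,b_2$. Restricting the process to $S\cup\mathcal A\cup\mathcal B$ increases each probability. We factor each restricted probability into the marginal on $S$ and the conditional on $\mathcal A\cup\mathcal B$.

On $S$, the samples are $S$, a subset $S'$ of size $b_3$, and $\emptyset$. Also $|S|=a_1+b_3$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the $L$-kernel of the marginal on $S$. By interlacing, its minor on $S'$ is at most $\lambda_1\cdots\lambda_{b_3}$. The weighted product of the marginals is thus at most
$$\prod_{i\le b_3}\frac{\lambda_i^{w_1+w_2}}{1+\lambda_i}\prod_{i>b_3}\frac{\lambda_i^{w_1}}{1+\lambda_i}\le e^{-b_3H_3-a_1H_1}.\tag{3}$$

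Now let $L$ denote the kernel of the restricted process and put $R=\mathcal A\cup\mathcal B$. Conditioning on $\mathbf X\cap S=T$ gives the $L$-kernel $L_R-L_{R,T}L_T^{-1}L_{T,R}$, which decreases as $T$ grows. The three conditional marginal kernels therefore satisfy $K^{(1)}\preceq K^{(2)}\preceq K^{(3)}$.

On $R$, the samples are $\mathcal B,\mathcal A,\mathcal B$. Bound the first probability by that of containing $\mathcal B$, and the third by that of avoiding $\mathcal A$. With $K=K^{(2)}$, the weighted product of the conditionals is at most
$$(\det K_{\mathcal B})^{w_1}\,p_K(\mathcal A)^{w_2}\,\det(I-K_{\mathcal A})^{w_3}.\tag{4}$$

This expression is invariant under orthogonal changes of coordinates within $\mathcal A$. As $K_{\mathcal A,\mathcal B}$ has rank at most $b_2$, we may assume that its rows vanish on a set $\mathcal A_0$ of size $d$. Let $\mathcal A_1=\mathcal A\setminus\mathcal A_0$. A Schur complement and Fischer's inequality give
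$$p_K(\mathcal A)=\det(I-K_{\mathcal B})\det\big(K_{\mathcal A}+K_{\mathcal A,\mathcal B}(I-K_{\mathcal B})^{-1}K_{\mathcal B,\mathcal A}\big)\le\pi\det K_{\mathcal A_0},$$
where $\pi$ is the probability, under $K$, of containing $\mathcal A_1$ and avoiding $\mathcal B$. This probability is at most each of $\det K_{\mathcal A_1}$ and $\det(I-K_{\mathcal B})$. For $\vartheta=w_3/(1-w_2)$, we thus have
$$\pi\le(\det K_{\mathcal A_1})^\vartheta\det(I-K_{\mathcal B})^{1-\vartheta}.$$
Applying Fischer's inequality to $I-K_{\mathcal A}$ as well, we bound (4) by
$$\big[(\det K_{\mathcal A_0})^{w_2}\det(I-K_{\mathcal A_0})^{w_3}\big]
\big[(\det K_{\mathcal A_1})^{w_2}\det(I-K_{\mathcal A_1})^{1-w_2}\big]^\vartheta
\big[\det(I-K_{\mathcal B})^{w_2}(\det K_{\mathcal B})^{1-w_2}\big]^{1-\vartheta}.$$
Maximizing over each eigenvalue separately gives $e^{-d(H-H_1)-b_2H_2}$. Together with (3), this proves (2). ∎

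## C Proof of Proposition 2

Put $\beta=1/(1+\mu)$.

**Exact solutions.** Assign to the items of each type an orthonormal basis $(u_i)$ of the range of its projection. Every sample then gives an orthonormal basis of $\mathbb R^r$, so $\sum_iq_iu_iu_i^\top=I$. The Gram matrix $K$ of the vectors $\sqrt{\beta q_i}\,u_i$ is thus $\beta$ times a projection of rank $r$. It satisfies $p_K(X_k)=\prod_{i\in X_k}\beta q_i$ and $p_K(\emptyset)=(1-\beta)^r$, so its criterion equals $h(m)$.

**Lower bound.** Let $K$ minimize (1) over $0\preceq K\preceq I$. Multiplying the probabilities of all sets containing $i$ by $e^z$ and renormalizing preserves the class of DPP laws. Indeed, this rescales a row and a column of $L$, and the general case follows by closure. Differentiating at $z=0$ gives $K_{ii}=\beta q_i$.

Write $K$ as the Gram matrix of $\sqrt{\beta q_i}\,u_i$, with unit vectors $u_i$. Let $G_k$ be the Gram matrix of $(u_i)_{i\in X_k}$, and let $\Pi_k$ project onto their span. This span has dimension $r$, because $p_K(X_k)>0$. Let $S_k$ be the Gram matrix of the vectors $\sqrt{\beta q_i}(I-\Pi_k)u_i$. A Schur complement gives
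$$p_K(X_k)=\det G_k\,\det(I-S_k)\prod_{i\in X_k}\beta q_i.$$
Put $s_k=\operatorname{tr}S_k$ and $d_k^2=\sum_\lambda(\sqrt\lambda-1)^2$, the sum being over the eigenvalues of $G_k$. Since $\operatorname{tr}G_k=r$ and $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, we have $-\log\det G_k\ge d_k^2$. Also $-\log\det(I-S_k)\ge s_k$. For $\mu=0$, this yields
$$F-h\ge\frac1n\sum_k(d_k^2+s_k).\tag{5}$$

For $\mu>0$, the right-hand side has the additional term $\operatorname{tr}\psi(K)-r\psi(\beta)$, where $\psi(\lambda)=-\mu\log(1-\lambda)$. Let $s$ be the sum of all but the $r$ largest eigenvalues of $K$. Ky Fan's principle gives $s\le s_k$ for every $k$. The $r$ largest eigenvalues sum to $\beta r-s$. Apply to them the inequality
$$\psi(\lambda)\ge\psi(\beta)+(1+\mu)(\lambda-\beta)+\tfrac\mu2(\lambda-\beta)^2,$$
and apply $\psi(\lambda)\ge\mu\lambda$ to the others. We obtain
$$F-h\ge\frac1n\sum_k(d_k^2+s_k-s)+\frac{\mu s^2}{2r}.\tag{6}$$
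Equations (5) and (6) prove $F\ge h$. They also show that $F-h\le\eta r$ implies $d_k^2+s_k=O(r\sqrt\eta)$ for every $k$.

**Recovering projections.** Identify the range of $\Pi_1$ with $\mathbb R^r$, and let $W$ have columns $\Pi_1u_i$. Since $q_i\ge1/n$,
$$\sum_i\|u_i-\Pi_1u_i\|^2\le ns_1/\beta.$$
Singular values are $1$-Lipschitz in Frobenius norm. Each square submatrix $W_{:,X_k}$ is therefore within Frobenius distance
$$\xi=\max_kd_k+\sqrt{ns_1/\beta}=O(\sqrt r\,\eta^{1/4})$$
of an orthogonal matrix $O_k$.

For each context $C$, choose a sample $X_k=X_{C,C,x}$. Define $P_{C,s}$ as the projection onto the columns of $O_k$ of type $(C,s)$. These projections have the required ranks and sum to $I$.

Finally, the orthogonal matrix associated with $X_{C,C',x}$ has two groups of columns. They are within $2\xi$ of the columns defining $P_C^x$ and $I-P_{C'}^x$, respectively. The corresponding projections are each within $4\xi$, so $\|P_C^x-P_{C'}^x\|_{\rm F}\le8\xi$. Dividing by $\sqrt r$ concludes the proof. ∎

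## D Proof of Proposition 3

Implicit constants in this appendix depend only on the machine.

### D.1 Tiling rules

Our rules specify a finite alphabet and the allowed pairs of symbols at sites $p,p+e$ of $\mathbb Z^2$, for $e\in\{(1,0),(0,1),(1,1)\}$.

A *grid layer* has four bits $\mathsf r,\mathsf c,\mathsf d,\mathsf g$ at each site. The first three are constant along rows, columns and diagonals of direction $(1,1)$, respectively. A line is *marked* if its bit is $1$. We require
$$\mathsf r+\mathsf c+\mathsf d\ne2,\qquad \mathsf g(p+(1,1))-\mathsf g(p)=\mathsf r(p)-\mathsf c(p).$$
A *corner* is a site where $\mathsf r=\mathsf c=1$. A square grid of any period, with the diagonals through its corners marked, satisfies these rules. Indeed, marked rows and columns alternate or coincide along each diagonal, which permits a choice of $\mathsf g$.

**Lemma 1** *In a valid grid layer on an $\ell\times\ell$ square, the fractions $\rho,\rho'$ of marked rows and columns differ by at most $2/\ell$. If $\ell\ge16t^2$ and $|\rho-1/t|\le1/(4t^2)$, then the marked rows form a residue class modulo $t$ within the square, and so do the marked columns.*

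*Proof.* Summing the rule for $\mathsf g$ along the main diagonal gives the first claim. Under the further assumptions, there are at least two marked rows and two marked columns.

Take consecutive marked rows $j<j'$ and consecutive marked columns $i<i'$. The diagonal through $(i,j)$ is marked, so it meets marked rows exactly where it meets marked columns. Thus $j'-j=i'-i$, and all gaps have a common value $s$.

For any marked row $j$, the diagonals through $(i,j)$ and $(i+s,j)$ show that rows $j\pm s$ are marked whenever they lie in the square. The same argument applies to columns. Hence both families are residue classes modulo $s$, and $|\rho-1/s|\le1/\ell$. It follows that $|1/s-1/t|<1/(t(t+1))$, so $s=t$. ∎

The full alphabet $\Sigma$ has two grid layers, called coarse and fine, and a computation layer. Every coarse corner is required to be a fine corner.

The computation layer is the usual nearest-neighbor encoding of a Turing machine's space-time diagram, restarted in each rectangle of the coarse grid. A rectangle includes its bottom row and left column. Its bottom row is the initial configuration, with the fine marked columns as input track. Each further row follows from the previous one by a legal step, and the top row must be accepting. The current state is copied along each row of the rectangle.

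Each symbol $\sigma$ thus determines a set $\phi(\sigma)\subseteq\{1,2,3\}$. It is the set of pebbles at that cell if the machine is in the output state, and is empty otherwise.

If $u$ divides $t$, a run accepting $u$ in fewer than $t$ steps gives a valid configuration on $\mathbb Z_t^2$ with grid periods $t$ and $u$. Conversely, a valid configuration with these periods and a coarse corner at the origin displays an accepting run on input $u$ in $\{0,\dots,t-1\}^2$.

### D.2 The constraint system

We identify a variable $x$ with its projection in one chosen context, and write $\hat x=I-2x$ for the associated reflection. A context can impose commutation and any Boolean relation among its variables. These relations hold up to $O(\epsilon)$ in an $\epsilon$-solution.

We also need conjugation relations. The next lemma adapts the magic square (Mermin, 1990); Slofstra (2019) encodes such relations in a similar way.

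**Lemma 2** *Given variables $x,y,z$, one can add finitely many variables and contexts so that every $\epsilon$-solution satisfies $\|\hat xy\hat x-z\|_2=O(\epsilon)$. Conversely, any projections satisfying $\hat xy\hat x=z$ and $yz=zy$ extend, after tensoring with $I_2$, to an exact solution of the added contexts.*

*Proof.* Introduce a reflection $w=\hat z\hat y$ through one context. Introduce also a $3\times3$ array of reflections, with $\hat x$ in position $(1,1)$ and $\hat y$ in position $(2,2)$. Each row and column is a context, and the third column's context also contains $w$. Require the product of the third column to be $w$, and the other five products to be $I$. Up to $O(\epsilon)$, the array is
$$\begin{pmatrix}\hat x&\alpha&\hat x\alpha\\ \beta&\hat y&\beta\hat y\\ \hat x\beta&\alpha\hat y&\hat x\beta\alpha\hat y\end{pmatrix},$$
where $\alpha$ and $\beta$ commute with $\hat x$ and $\hat y$ up to $O(\epsilon)$. The third column gives $w=\hat x\hat y\hat x\hat y$ up to $O(\epsilon)$, which is the first claim.

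For the converse, $w=\hat z\hat y$ commutes with $\hat x$ and $\hat y$, and $\hat x\hat y=w\hat y\hat x$. Take
$$\alpha=I\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\beta=\frac{I+w}2\otimes I_2+\frac{I-w}2\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
These reflections commute with $\hat x,\hat y,w$ and satisfy $\alpha\beta=w\beta\alpha$. The displayed array then has commuting rows and columns with the required products. ∎

The main variables of $\mathcal S$ are $Y^\sigma,Z^\sigma$ for $\sigma\in\Sigma$, together with $\Delta,A,W^1,W^2,W^3$. Eight further variables define orthogonal matrices $U_1,U_2,V_1,V_2$, each a product of two reflections. For $p=(i,j)$, write $U^p=U_1^iU_2^j$, let $U^{-p}$ be its inverse, and define $V^p$ likewise. We impose:

- **(R1)** $U_1,U_2,V_1,V_2$ commute.
- **(R2)** The $Y^\sigma$, the $Z^\sigma$ and $\Delta$ all commute, $\sum_\sigma Y^\sigma=\sum_\sigma Z^\sigma=I$, and $Y^\sigma\Delta=Z^\sigma\Delta$.
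- **(R3)** For $l=1,2$, $Y^\sigma$ commutes with $V_l$, $Z^\sigma$ with $U_l$, and $\Delta$ with $U_lV_l$.
- **(R4)** $Y^\sigma U^{-e}Y^{\sigma'}U^e=0$ whenever $(\sigma,\sigma')$ is forbidden in direction $e$.
- **(R5)** $A$ commutes with $U_2,V_1,V_2,\Delta$ and all $Z^\sigma$. Each $W^b$ commutes with $U_1$, and $W^1+W^2+W^3=I$.
- **(R6)** $AY^\sigma=W^bY^\sigma$ whenever $b\in\phi(\sigma)$.

These relations are implemented as follows. Relation (R2) is one context, from which we always read $Y^\sigma,Z^\sigma,\Delta$. It therefore holds exactly, even in an approximate solution. The sum in (R5) is another context.

For (R4) and the last part of (R3), introduce the successive conjugates by individual reflections as new variables, using Lemma 2. A two-variable context then imposes the final orthogonality or equality.

All other commutations use two-variable contexts, with a separate context for each reflection factor. For (R6), introduce a variable equal to the conjunction of $Y^\sigma$ and $A$ in one context, and to that of $Y^\sigma$ and $W^b$ in another.

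The five equations defining $\mathcal P_{t,u}$ concern the normalized ranks in the context (R2). They are $\tau(\Delta)=t^{-2}$ and
$$t^2\sum_{\sigma\in S}\tau(Y^\sigma\Delta)=\frac1t,\ \frac1{t^2},\ \frac1u,\ \frac1{u^2},\tag{7}$$
where $S$ is respectively the set of symbols on a coarse marked row, at a coarse corner, on a fine marked row, and at a fine corner.

### D.3 Proof of (a)

Let $\omega$ be the configuration on $\mathbb Z_t^2$ displaying the run. Let $Q_i$ solve its list, with $Q_i=0$ for unused indices. Take one copy of $\mathbb R^d$ for each $(p,q)\in\mathbb Z_t^2\times\mathbb Z_t^2$.

Let $U_l$ increment coordinate $l$ of $p$, and let $V_l$ do the same for $q$. Each increment is the composition of the involutions $i\mapsto-i$ and $i\mapsto1-i$. Let $Y^\sigma$, $Z^\sigma$ and $\Delta$ be the indicators of $\omega(p)=\sigma$, $\omega(q)=\sigma$ and $p=q$.

On a copy with $p=(i,j)$, let $A$ act as $Q_i$. If step $j$ prints $(i_1,i_2,i_3)$, let $W^b$ act there as $Q_{i_b}$. Otherwise let $(W^1,W^2,W^3)$ act as $(I,0,0)$.

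All the contexts outside Lemma 2 are satisfied, and so are the five equations. Every conjugate to which Lemma 2 is applied is diagonal, so its commutation hypothesis holds. Different uses of that lemma have disjoint auxiliary variables, and no context joins them. A single extra factor $\mathbb R^2$ therefore serves for all of them. The dimension is $2t^4d$. ∎

### D.4 Proof of (b)

Put $M=\lceil\epsilon^{-1/7}\rceil$ and $\Lambda=\{-M,\dots,M\}^2$. The hypothesis gives $M\ge c^2t^8$, and we take $c\ge3$. Write $\approx$ for equality up to $O(M^2\epsilon)$ in $\|\cdot\|_2$. Every such identity below uses $O(M^2)$ applications of the relations to products of contractions.

**Approximate commutation.** For $p\in\Lambda$, let $Y_p^\sigma=U^{-p}Y^\sigma U^p$ and $Z_p^\sigma=V^{-p}Z^\sigma V^p$. Conjugate (R2) by $U^pV^q$ and by $U^pV^p$. Using (R1) and (R3), we obtain
$$Y_p^\sigma Z_q^{\sigma'}\approx Z_q^{\sigma'}Y_p^\sigma,\qquad Y_p^\sigma\Delta\approx\Delta Y_p^\sigma\approx Z_p^\sigma\Delta.$$
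Thus every $Y_q^{\sigma'}$ approximately commutes with $\Delta$ and with $Y_p^\sigma\Delta Y_p^\sigma\approx Z_p^\sigma\Delta$. The maps $\mathcal E_q(T)=\sum_\sigma Y_q^\sigma TY_q^\sigma$, which are contractions for $\|\cdot\|_2$, therefore satisfy
$$\mathcal E_q(\Delta)\approx\Delta,\qquad \mathcal E_q(Y_p^\sigma\Delta Y_p^\sigma)\approx Y_p^\sigma\Delta Y_p^\sigma.\tag{8}$$

**A random tiling.** We measure the sites successively, a rounding method used by Kempe et al. (2011). Enumerate $\Lambda$ as $p_1=0,p_2,\dots,p_J$. Define a probability distribution on $\Sigma^\Lambda$ by
$$\mathbb P(\omega)=t^2\big\|Y_{p_J}^{\omega(p_J)}\cdots Y_{p_1}^{\omega(p_1)}\Delta\big\|_2^2.$$
Summing over the outcome at a site $q$ amounts to applying $\mathcal E_q$. Telescoping (8) over the $O(M^2)$ sites shows that, for $p$ preceding $q$,
$$\mathbb P(\omega(p)=\sigma,\ \omega(q)=\sigma')=t^2\|Y_q^{\sigma'}Y_p^\sigma\Delta\|_2^2+O(t^2M^4\epsilon).\tag{9}$$
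The same argument, followed by conjugation by $U^pV^p$, gives
$$\mathbb P(\omega(p)=\sigma)=t^2\tau(Y^\sigma\Delta)+O(t^2M^4\epsilon).\tag{10}$$
Conjugating (R4) gives $Y_p^\sigma Y_{p+e}^{\sigma'}\approx0$ for every forbidden pair. By (9) and a union bound, $\omega$ is invalid with probability $O(t^2M^6\epsilon)=O(t^2/M)$.

**The ranks determine the periods.** Let $\rho$ be the fraction of sites whose coarse row bit is $1$. In a valid configuration, Lemma 1 shows that the fraction of coarse corners is $\rho^2+O(1/M)$. Equations (7) and (10) therefore imply
$$\mathbb E\rho=t^{-1}+O(t^2/M),\qquad \mathbb E\rho^2=t^{-2}+O(t^2/M).$$
Hence $\mathbb E(\rho-1/t)^2=O(t^2/M)$. The same argument applies to the fine grid, with $u\le t$.

By Markov's inequality and Lemma 1, $\omega$ is valid with periods $t$ and $u$, except with probability $O(t^6/M)$. The origin is a coarse corner with probability exactly $t^{-2}$, since it is measured first. For $c$ large enough, these two events intersect. Some run on input $u$ therefore accepts.

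**Solving the printed list.** Suppose that the machine is deterministic. Define the projection
$$\Omega=\sum_{\sigma\text{ a coarse corner}}Y^\sigma\Delta=\sum_{\sigma\text{ a coarse corner}}Z^\sigma\Delta,\qquad \tau(\Omega)=t^{-4}.$$
Let $A_i=U_1^{-i}AU_1^i$ and $W_j^b=U_2^{-j}W^bU_2^j$.

Suppose that step $j\ge1$ prints $(i_1,i_2,i_3)$, and put $p=(i_b,j)$. Every valid configuration with the correct periods and a coarse corner at the origin has $b\in\phi(\omega(p))$. Summing (9) over the corner symbols at the origin gives
$$\|Y_p^\sigma\Omega\|_2^2=O(t^4/M)\qquad\text{if }b\notin\phi(\sigma).$$
If $b\in\phi(\sigma)$, conjugating (R6) by $U^p$ gives $(A_{i_b}-W_j^b)Y_p^\sigma\approx0$. Since $\sum_\sigma Y_p^\sigma=I$, it follows that $\|(A_{i_b}-W_j^b)\Omega\|_2=O(t^2/\sqrt M)$. Summing over $b$ yields
$$\|(A_{i_1}+A_{i_2}+A_{i_3}-I)\Omega\|_2=O(t^2/\sqrt M).\tag{11}$$

By (R3) and (R5), $A_i$ approximately commutes with every $Z^\sigma$. It also approximately commutes with $\Delta$, because $A_i\approx(U_1V_1)^{-i}A(U_1V_1)^i$. Thus $A_i\Omega\approx\Omega A_i$, and $T_i=\Omega A_i\Omega$ satisfies $T_i^2\approx T_i$.

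Let $Q_i$ be the spectral projection of $T_i$ for $[1/2,1]$. It acts on the range of $\Omega$, and $\|Q_i-T_i\|_2\le2\|T_i^2-T_i\|_2$. Normalizing the norm on that range multiplies errors by $\tau(\Omega)^{-1/2}=t^2$. By (11), the $Q_i$ solve the printed list with error
$$O(t^4/\sqrt M)=O(t^4\epsilon^{1/14}).$$
The implicit constants do not depend on $c$, so choosing $c$ large enough completes the proof. ∎
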